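# Iteration and Sample Complexity of Iterated Success Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-weighted regression and rejection-sampling self-training repeatedly fit a policy to its own successful episodes. The exact iteration is known to converge, but its worst-case rate and its sample complexity in stochastic environments have remained open. We determine both in terms of the coverage $C$ that the initial policy gives to a comparator. With exact updates, $\Theta(\varepsilon^{-1}\log C)$ rounds are necessary and sufficient for relative error $\varepsilon$. With maximum-likelihood fits over a realizable policy class and a deterministic comparator, the required batch size is quasi-polynomial. For $C^{-1/25}\le\varepsilon\le 1/\log C$, it scales as $C^{\Theta(\log(1/\varepsilon))}$, and the lower bound holds for tabular policies and any number of rounds. Drawing an $O(\varepsilon)$ fraction of each batch from the initial policy removes this barrier. A total of $\tilde O(C\log N/(J^\circ\varepsilon^3))$ episodes then suffices, where $N$ is the class size and $J^\circ$ is the comparator's success probability. These bounds do not depend on the horizon or on the numbers of states and actions.

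## 1 Introduction

*Success conditioning* runs a policy, keeps the episodes that succeed, and fits the next policy to them. It is the expectation-maximization update for reinforcement learning [1], known in control as reward-weighted regression (RWR) [2]. It is also upside-down reinforcement learning restricted to episodes that achieve their command [4], and the basic self-training loop for language models [5, 6]. It uses no critic, step size or exploration bonus.

The classical analysis shows that each exact update improves the policy. Štrupl et al. [3] proved that exact RWR reaches a global optimum, with an instance-dependent asymptotic rate in finite Markov decision processes (MDPs). That work and its sequel [4] set aside sampling error and function approximation. This leaves two questions. How many rounds are needed in the worst case? Does the loop reach a good policy with polynomially many samples?

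When success is a deterministic function of the initial state and the actions, one exact round suffices. In a stochastic environment, an optimal action can look bad until later decisions have improved. Its probability falls in the meantime, and a finite batch may lose it for good.

We measure this effect with a conditional Kullback–Leibler (KL) potential along the comparator's successful episodes. The contributions are:

1. **Exact updates.** After $k$ rounds, the success probability is at least $C^{-1/(k+1)}$ times that of every $C$-covered policy. The resulting iteration count is tight (Theorem 3.1).
2. **Finite samples.** The unmodified loop converges with quasi-polynomial batches (Theorem 4.3). Polynomial batches do not suffice (Theorem 4.4).
3. **A polynomial remedy.** Mixing in episodes from the initial policy makes the sample complexity nearly linear in $C$ (Theorem 4.5).

## 2 Preliminaries

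### 2.1 Episodic decision process

Histories form a finite rooted tree with root $x_\varnothing$. At a nonterminal history $x$, the agent draws $a\sim\pi(\cdot\mid x)$ and moves to a child $x'\sim P(\cdot\mid x,a)$, which records $a$. Each terminal history $\tau$ is a success or a failure.

This covers finite-horizon MDPs and partially observed problems. A random initial state is an initial transition. A return $R\in[0,1]$ is a final transition that succeeds with probability $R$.

Write $\pi(x)$ for the product of the action probabilities on the path to $x$, and $p(x)>0$ for the product of the transition probabilities. Let $V^\pi(x)$ and $Q^\pi(x,a)$ be the conditional success probabilities, and let $J(\pi):=V^\pi(x_\varnothing)$.

### 2.2 Success conditioning

If $J(\pi)>0$, the law of a successful episode is

$$
S_\pi(\tau):=\frac{\pi(\tau)\,p(\tau)\,\mathbf 1\{\tau\text{ succeeds}\}}{J(\pi)}.
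$$

Its conditional action distributions define the update

$$
(T\pi)(a\mid x):=\pi(a\mid x)\,\frac{Q^\pi(x,a)}{V^\pi(x)},
$$

with $T\pi=\pi$ at histories where $V^\pi=0$.

**Lemma 2.1 (Likelihood-ratio inequalities; proof in Appendix A).** Let $J(\pi)>0$ and let $\pi'$ be any policy.

(a) If $\sigma$ is the history at which a stopping rule stops, then $\mathbb E_{S_\pi}[\pi'(\sigma)/(T\pi)(\sigma)]\le1$.

(b) If $J(\pi')>0$ and $\operatorname{supp}S_{\pi'}\subseteq\operatorname{supp}S_\pi$, then $\mathbb E_{S_{\pi'}}[\pi(\tau)/(T\pi)(\tau)]\le J(\pi)/J(\pi')$.

(c) $J(\pi')\ge J(\pi)\big(\mathbb E_{S_\pi}\sqrt{\pi'(\tau)/(T\pi)(\tau)}\big)^2$. In particular, $J(T\pi)\ge J(\pi)$.

The same statements hold in the subtree below any $x$ with $V^\pi(x)>0$.

### 2.3 Coverage and the KL potential

**Definition 2.2 (Coverage).** Let $\pi_0$ be the initial policy and let $C\ge2$. A policy $\pi^\circ$ is *$C$-covered* if $\pi^\circ(x)\le C\,\pi_0(x)$ for every history $x$.

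Throughout, $\pi^\circ$ is a $C$-covered comparator with $J^\circ:=J(\pi^\circ)>0$. It need not be optimal. Write $\mathbb E^\circ$ for expectation under $S_{\pi^\circ}$, and define

$$
\Gamma(\pi):=\mathbb E^\circ\log\frac{\pi^\circ(\tau)}{\pi(\tau)}.
$$

For a deterministic comparator, this is the conditional KL divergence weighted by the occupancy measure of $S_{\pi^\circ}$. Since $\mathbb E^\circ[\pi/\pi^\circ]\le J(\pi)/J^\circ$, coverage and Jensen's inequality give

$$
\Gamma(\pi_0)\le\log C,\qquad \Gamma(\pi)\ge\log\frac{J^\circ}{J(\pi)}. \tag{1}
$$

If $\Gamma(\pi)<\infty$, then Lemma 2.1(b) and Jensen's inequality give the descent inequality

$$
\Gamma(T\pi)\le\Gamma(\pi)-\log\frac{J^\circ}{J(\pi)}. \tag{2}
$$

## 3 Success Conditioning under Exact Updates

### 3.1 Convergence rate

**Theorem 3.1.** If $\pi_{k+1}=T\pi_k$, then for every $k\ge0$,

$$
J(\pi_k)\ge C^{-1/(k+1)}J^\circ .
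$$

Hence $\lceil\varepsilon^{-1}\log C\rceil$ rounds give $J(\pi_k)\ge(1-\varepsilon)J^\circ$. Conversely, for every $\varepsilon\le1/4$ there is an instance with $J(\pi_k)\le(1-\varepsilon)J^\circ$ for all $k\le\log(C-1)/(4\varepsilon)$.

*Proof.* Sum (2) over the first $k$ rounds and apply (1) at both ends. This gives $\sum_{j=0}^k\log(J^\circ/J(\pi_j))\le\log C$. By Lemma 2.1(c), the last term is the smallest.

For the converse, take one decision with two actions. They succeed with probabilities $1$ and $1-2\varepsilon$, and the first has initial probability $1/C$. After $k$ rounds, the odds of the second are $(C-1)(1-2\varepsilon)^k\ge(C-1)e^{-4\varepsilon k}\ge1$. ∎

### 3.2 Reward-weighted regression in discounted MDPs

A corresponding rate holds in the discounted setting of [3], without compactness or continuity assumptions.

**Proposition 3.2 (Proof in Appendix B).** Consider a $\gamma$-discounted MDP on measurable spaces, with rewards in $(0,1]$. Let $\pi_{k+1}(da\mid s)=\pi_k(da\mid s)\,Q^{\pi_k}(s,a)/V^{\pi_k}(s)$. If a stationary policy satisfies $\pi^\circ(\cdot\mid s)\le c\,\pi_0(\cdot\mid s)$ for all $s$, then

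$$
V^{\pi^\circ}(s)-V^{\pi_k}(s)\le\frac{\log c}{(1-\gamma)^2(k+1)}\qquad\text{for all }s.
$$

With $A$ actions and a uniform $\pi_0$, this applies to an optimal policy with $c=A$.

## 4 Success Conditioning under Finite Samples

### 4.1 Maximum-likelihood updates

**Algorithm 1.** The inputs are $\pi_0$, a batch size $m$, a number of rounds $K$, and a mixing weight $\alpha\in[0,1/2]$. For $k=0,\dots,K-1$:

1. Draw $m$ independent episodes. Each uses $\pi_0$ with probability $\alpha$, and $\pi_k$ otherwise.
2. Let $\pi_{k+1}$ be any maximizer of $\prod_{\text{successful }\tau_i}\pi(\tau_i)$ over a class $\Pi_k$.

The episodes follow a history-dependent policy $\beta_k$ with $\beta_k(x)=(1-\alpha)\pi_k(x)+\alpha\pi_0(x)$. The unmodified loop has $\alpha=0$ and $\beta_k=\pi_k$.

**Assumption 4.1 (Approximate realizability).** Each $\Pi_k$ has at most $N$ elements and is fixed before batch $k$ is drawn. If $J(\beta_k)>0$, some $\bar\pi\in\Pi_k$ satisfies $\mathbb E_{S_{\beta_k}}[(T\beta_k)(\tau)/\bar\pi(\tau)]\le1+\eta$.

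The assumption holds with $\eta=0$ when $T\beta_k\in\Pi_k$. Appendix E shows how tabular fitting satisfies it. For $\delta\in(0,1)$, define

$$
\rho_k(x):=\frac{\pi_{k+1}(x)}{(T\beta_k)(x)},\qquad
h_k:=1-\mathbb E_{S_{\beta_k}}\sqrt{\rho_k(\tau)},\qquad
\zeta:=\frac{3\log(2NK/\delta)}{m}+\eta .
$$

**Lemma 4.2 (Fitting error; proof in Appendix C).** Under Assumption 4.1, with probability at least $1-\delta$, every $k<K$ with $J(\beta_k)>0$ satisfies

$$
J(\beta_k)\,\mathbb E_{S_{\beta_k}}\big(1-\sqrt{\rho_k(\tau)}\big)^2\le2J(\beta_k)\,h_k\le\zeta .
$$

This controls errors only where the learner currently succeeds. The remaining task is to control them where the comparator succeeds.

### 4.2 The unmodified loop is quasi-polynomial

**Theorem 4.3 (Upper bound; proof in Appendix D).** Let $\alpha=0$, let $\pi^\circ$ be deterministic, and let Assumption 4.1 hold. For $\varepsilon\in(0,1)$, set

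$$
\Lambda:=2+\log C,\qquad K:=\lceil3\Lambda/\varepsilon\rceil,\qquad \ell:=\lceil\log_2(3K/\varepsilon)\rceil .
$$

If $\zeta\le\varepsilon J^\circ e^{-(3\ell+1)\Lambda}/(150K^5)$, then $J(\pi_K)\ge(1-\varepsilon)J^\circ$ with probability at least $1-\delta$. For $\eta=0$, a sufficient batch size is

$$
m=C^{O(\log(\Lambda/\varepsilon))}\,\frac{\log(2N/\delta)}{J^\circ}.
$$

The next result concerns *tabular fitting*. At each history visited by a successful episode, this uses the empirical action frequencies of the successful episodes. At other histories it keeps the previous probabilities.

**Theorem 4.4 (Lower bound; proof in Appendix E).** Let $d\ge1$ and $b\ge\max\{4d,40\}$ be integers, and set $\varepsilon=2^{-d}$ and $C=2^{d+6b}$. There is a process with $2d$ decision histories, two actions, and a deterministic $C$-covered comparator with $J^\circ=1$, for which the following holds. If $\alpha=0$ and

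$$
m\le C^{\log_2(1/\varepsilon)/30},
$$

then, with probability at least $0.99$, tabular fitting has $J(\pi_k)\le1-\varepsilon$ for every $k\ge0$.

The two exponents agree up to a constant when $\varepsilon\le1/\log C$. The condition $b\ge4d$ is equivalent to $\varepsilon\ge C^{-1/25}$.

### 4.3 Mixing with the initial policy is polynomial

**Theorem 4.5 (Proof in Appendix F).** Let Assumption 4.1 hold, and let $\pi^\circ$ be any $C$-covered comparator. For $\varepsilon\in(0,1)$, set

$$
\alpha:=\varepsilon/10,\qquad K:=\lceil3\varepsilon^{-1}\log C\rceil,\qquad L:=\log\frac{C}{\alpha^2J^\circ}.
$$

If $\zeta\le\varepsilon^2J^\circ/(210LC)$, then with probability at least $1-\delta$,

$$
\frac1{K+1}\sum_{k=0}^KJ(\beta_k)\ge(1-\varepsilon)J^\circ .
$$

For $\eta=0$, a total of $Km=\tilde O\big(C\log(2N/\delta)/(J^\circ\varepsilon^3)\big)$ episodes suffices.

Linear dependence on $C$ is necessary. If exactly one of $C$ actions succeeds, then any method needs $\Omega(C)$ episodes to find it, although the uniform policy has coverage $C$ and $N=C$ suffices.

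## 5 Related Work

**Exact success conditioning.** Monotone improvement goes back to [1], and global convergence is due to [3]. Eysenbach et al. [7] distinguish this update from hindsight relabeling, which can make a policy worse. Russo [8] interprets one update as a trust-region step. We also recall, but could not verify, a 2026 preprint giving $O(\varepsilon^{-p})$ rounds with an instance-dependent exponent $p$. The rates in Section 3 involve no gaps or instance-dependent exponents.

**KL potentials.** Telescoping a KL divergence is classical for alternating minimization [9]. The occupancy-weighted conditional KL underlies mirror descent in MDPs [10], where it yields $O(1/k)$ rates for multiplicative updates [11, 12]. Those updates exponentiate a value function and use a step size. Inequality (2) applies to the parameter-free update $T$ because its occupancy measure is conditioned on success.

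**Finite samples and self-generated data.** Lemma 4.2 adapts the standard Hellinger analysis of maximum likelihood [13], as used for behavior cloning in [14]. Coverage-based guarantees are known for a single round of conditioning or filtering [15, 16]. In generative modeling, retraining on generated data loses rare outcomes [17], and mixing in original data stabilizes it [18]. Our mixing step also resembles fixed share [19]. Li et al. [20] used chains of temporarily suppressed actions to prove iteration lower bounds for softmax policy gradient. To our knowledge, the quasi-polynomial sample complexity in Theorems 4.3–4.4 and the guarantee in Theorem 4.5 are new.

## 6 Conclusion and Future Work

Exact success conditioning needs $\Theta(\varepsilon^{-1}\log C)$ rounds. Along the way it can suppress useful trajectories so strongly that quasi-polynomial batches are required, and such batches are also sufficient. A small share of episodes from the initial policy restores polynomial sample complexity.

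Two questions remain. (i) Can the factor $\varepsilon^{-3}$ in Theorem 4.5 be reduced to $\varepsilon^{-2}$? (ii) Does Theorem 4.3 extend to stochastic comparators?

# Appendix

## A Proof of Lemma 2.1

Define a transition kernel by

$$
P^\pi(x'\mid x,a):=P(x'\mid x,a)\,\frac{V^\pi(x')}{Q^\pi(x,a)},
$$

with $P^\pi=P$ where $Q^\pi=0$. Let $p^\pi(x)$ be its product along the path to $x$.

The probability that $S_\pi$ visits $x$ is $\pi(x)p(x)V^\pi(x)/J(\pi)$. Whenever this is positive, it equals $(T\pi)(x)\,p^\pi(x)$, because the value ratios telescope.

**(a)** The expectation is the sum of $\pi'(x)p^\pi(x)$ over a subset of the stopping histories. These terms are the probabilities of disjoint events when $\pi'$ is run with transitions $P^\pi$. Their sum is at most $1$.

**(b)** On $\operatorname{supp}S_\pi$ we have $S_{\pi'}/S_\pi=(\pi'/\pi)\,J(\pi)/J(\pi')$. The expectation therefore equals $\frac{J(\pi)}{J(\pi')}\mathbb E_{S_\pi}[\pi'/T\pi]$, and (a) applies.

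**(c)** By Cauchy–Schwarz, and by (a) applied to $\pi$ itself,

$$
\Big(\mathbb E_{S_\pi}\sqrt{\pi'/T\pi}\Big)^2\le\mathbb E_{S_\pi}[\pi'/\pi]\;\mathbb E_{S_\pi}[\pi/T\pi]\le\frac{J(\pi')}{J(\pi)}.
$$

A subtree is itself a decision process, and restricting to it commutes with $T$. This gives the last assertion. ∎

## B Convergence Rate in Discounted MDPs

Write $V_j$ and $Q_j$ for the values of $\pi_j$. We have $\int Q_j\,d\pi_{j+1}=\int Q_j^2\,d\pi_j/V_j\ge V_j$, so the policy improvement theorem gives $V_{j+1}\ge V_j$.

Set $t=k+1$ and $G:=(\prod_{j<t}V_j)^{1/t}$. Then $G\le V_k$. Since $\pi_t$ integrates to one,

$$
G(s)^t=\int\prod_{j<t}Q_j(s,a)\;\pi_0(da\mid s).
$$

The geometric mean is concave and positively homogeneous. With $r$ the reward function, this gives $(\prod_{j<t}Q_j)^{1/t}\ge r+\gamma PG$. Put $\theta=c^{-1/t}$. Using $\pi_0\ge\pi^\circ/c$ and Jensen's inequality,

$$
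G(s)\ge\theta\int(r+\gamma PG)(s,a)\;\pi^\circ(da\mid s).
$$

Iterate this inequality, and use $G\ge0$ and $1-\theta^{i+1}\le(i+1)(1-\theta)$:

$$
G(s)\ge\sum_{i\ge0}\theta^{i+1}\gamma^i\,\mathbb E_{\pi^\circ}[r_i\mid s_0=s]\ge V^{\pi^\circ}(s)-\frac{1-\theta}{(1-\gamma)^2}.
$$

Finally, $1-\theta\le(\log c)/t$. ∎

## C Proof of Lemma 4.2

The first inequality follows by expanding the square, since $\mathbb E_{S_{\beta_k}}\rho_k(\tau)\le1$ by Lemma 2.1(a).

For the second, condition on the past. Write $J=J(\beta_k)$, $\nu=T\beta_k$ and $\delta'=\delta/(2K)$. For $\pi\in\Pi_k$, let

$$
X_\pi:=\prod_{\text{successful }\tau_i}\sqrt{\frac{\pi(\tau_i)}{\nu(\tau_i)}},\qquad h(\pi):=1-\mathbb E_{S_{\beta_k}}\sqrt{\pi/\nu}.
$$

By independence,

$$
\mathbb EX_\pi=(1-Jh(\pi))^m\le e^{-mJh(\pi)},\qquad \mathbb EX_{\bar\pi}^{-2}\le(1+J\eta)^m\le e^{m\eta}.
$$

Apply Markov's inequality and a union bound. With probability at least $1-2\delta'$,

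$$
X_\pi\le\frac N{\delta'}\,e^{-mJh(\pi)}\ \text{ for all }\pi\in\Pi_k,\qquad X_{\bar\pi}\ge\sqrt{\delta'}\,e^{-m\eta/2}.
$$

Maximum likelihood gives $X_{\pi_{k+1}}\ge X_{\bar\pi}$. Hence $2mJh_k\le3\log(N/\delta')+m\eta$. A union bound over $k$ finishes the proof. ∎

## D Upper Bound for the Unmodified Loop

Work on the event of Lemma 4.2, and treat $\pi_0,\dots,\pi_K$ as fixed. Write $V_k$ and $Q_k$ for their values, and set $W_k:=e^{(k-K)/K^2}V_k\le V_k$. Call a history $x$ *$k$-accurate* if

$$
\pi_k(x)V_k(x)>0,\qquad|\log\rho_k(x)|\le1/K,\qquad W_{k+1}(x)\ge W_k(x).
$$

We compare the learner with a policy that follows $\pi^\circ$ but may stop wherever the learner already does well enough. We then show that little of this stopped comparator's value is lost in each round.

### (i) Inaccurate histories are rare

We claim that

$$
\Pr_{\pi_k}\big(\text{the episode succeeds and visits a history that is not }k\text{-accurate}\big)\le50K^4\zeta. \tag{3}
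$$

We may assume $J(\pi_k)>0$. Work under $S_{\pi_k}$, where every visited history has $\pi_k(x)V_k(x)>0$. Put $\kappa=1/(5K^2)$.

Let $c(x)$ be the conditional expectation, given $x$, of the square root of the likelihood ratio $\pi_{k+1}/T\pi_k$ over the remaining actions. Lemma 2.1(a) and (c), applied below $x$, give

$$
c(x)\le1,\qquad V_{k+1}(x)\ge c(x)^2V_k(x).
$$

The process $Y(x):=\sqrt{\rho_k(x)}\,c(x)$ is the Doob martingale of $\sqrt{\rho_k(\tau)}$. By Doob's maximal inequality, $|Y-1|$ ever exceeds $\kappa$ with probability at most $2h_k/\kappa^2$.

Next let $\sigma$ be the first history with $|\sqrt{\rho_k}-1|>\kappa$, or the terminal history if there is none. Lemma 2.1(a) gives $\mathbb E\rho_k(\sigma)\le1$. Also, $\mathbb E\sqrt{\rho_k(\sigma)}\ge\mathbb EY(\sigma)=1-h_k$. Thus $\mathbb E(1-\sqrt{\rho_k(\sigma)})^2\le2h_k$, so this deviation also has probability at most $2h_k/\kappa^2$.

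Outside these two events, every visited history satisfies

$$
|\log\rho_k|\le5\kappa\le\frac1K,\qquad c^2\ge\Big(\frac{1-\kappa}{1+\kappa}\Big)^2\ge e^{-1/K^2},
$$

and is therefore $k$-accurate. Multiplying $4h_k/\kappa^2$ by $J(\pi_k)$ proves (3).

### (ii) A supermartingale and a stopping payoff

From now on, consider only histories reachable under $\pi^\circ$, and let $\mathbb E$ refer to an unconditioned episode of $\pi^\circ$. Such an episode visits $x$ with probability $p(x)$, and $1/C\le\pi_0(x)\le1$.

Let $A_t$ consist of the histories which, together with all their ancestors, are $k$-accurate for every $k<t$. For $1\le t\le K$ and $x\in A_t$, define

$$
B_t(x):=\Big(C\pi_0(x)\prod_{k<t}e^{1/K}\rho_k(x)W_k(x)\Big)^{1/t},\qquad F_t(x):=\min\{B_t(x),W_t(x)\}.
$$

Set both to zero outside $A_t$, and put $F_0:=W_0$. These functions have three properties:

$$
B_t\le e^{\Lambda/t}W_t, \tag{4}
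$$

$$
F_{t+1}\ge F_t\quad\text{on }A_{t+1}, \tag{5}
$$

$$
\mathbb E[B_t(x')\mid x]\le\pi_t(a\mid x)^{1/t}B_t(x),\quad\text{where }a\text{ is the action of }\pi^\circ\text{ at }x. \tag{6}
$$

For (4), use $\prod_{k<t}e^{1/K}\rho_k\le e^2$ and $W_k\le W_t$ on $A_t$.

For (5), note that $B_{t+1}^{t+1}\ge B_t^tW_t\ge F_t^{t+1}$ and $W_{t+1}\ge W_t\ge F_t$. When $t=0$, the inequality $B_1\ge W_0$ follows from $C\pi_0(x)\ge1$.

For (6), only children $x'\in A_t$ contribute. For such a child,

$$
\frac{\rho_k(x')}{\rho_k(x)}=\frac{\pi_{k+1}(a\mid x)\,V_k(x)}{\pi_k(a\mid x)\,Q_k(x,a)},
\qquad\text{so}\qquad
\frac{B_t(x')^t}{B_t(x)^t}=\pi_t(a\mid x)\prod_{k<t}\frac{V_k(x')}{Q_k(x,a)}.
$$

Each factor in the last product has conditional mean one. The AM–GM inequality now gives (6).

For $t\ge1$, let $U_t$ be the optimal stopping value for the payoff $F_t$. That is, $U_t=F_t$ at terminal histories, and elsewhere

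$$
U_t(x)=\max\{F_t(x),\ \mathbb E[U_t(x')\mid x]\}.
$$

Let $\sigma_t$ be the first history with $U_t=F_t$. For $t=0$, let $\sigma_0$ be the terminal history and put $U_0:=e^{-1/K}V^{\pi^\circ}$. In both cases, $U_t(x)=\mathbb E[F_t(\sigma_t)\mid x]$ whenever $x$ is at or before $\sigma_t$.

For $t\ge1$, (6) shows that $B_t$ is a supermartingale. It dominates $F_t$, so $U_t\le B_t$. Coverage gives $U_0\le CV_0$. Combining these facts with (4),

$$
U_t\le e^\Lambda V_t\qquad(0\le t\le K). \tag{7}
$$

### (iii) The stopped comparator remains covered

Write $u_t:=U_t(x_\varnothing)$ and $\lambda:=e^{-3\Lambda\ell}$. We claim that

$$
\mathbb E\big[F_t(\sigma_t)\,\mathbf 1\{\pi_t(\sigma_t)<\lambda\}\big]\le2^{-\ell}u_t. \tag{8}
$$

This is immediate if $t=0$ or $u_t=0$. Otherwise, let $\mathbb M$ be the law of the stopped path reweighted by $F_t(\sigma_t)/u_t$. Put $z(x):=-\log\pi_t(x)$, which is finite on $A_t$ and nondecreasing along paths.

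At a history $x$ strictly before $\sigma_t$, we have $F_t(x)<U_t(x)\le B_t(x)$. Hence $F_t(x)=W_t(x)$, and (4) gives $B_t(x)\le e^{\Lambda/t}U_t(x)$.

By (6), the process $e^{z/t}B_t$, set to zero outside $A_t$, is a supermartingale. Therefore

$$
\mathbb E\big[e^{(z(\sigma_t)-z(x))/t}F_t(\sigma_t)\mid x\big]\le B_t(x)\le e^{\Lambda/t}U_t(x).
$$

Dividing by $U_t(x)$ and applying Jensen's inequality gives

$$
\mathbb E_{\mathbb M}[z(\sigma_t)-z(x)\mid x]\le\Lambda .
$$

We turn this into a tail bound by the argument of Khasminskii's lemma. Since $\pi^\circ$ is deterministic, the next increment of $z$ is determined by $x$, so it is at most $\Lambda$. When $z$ first exceeds $3\Lambda j$, it is thus at most $3\Lambda j+\Lambda$. By Markov's inequality, it then goes on to exceed $3\Lambda(j+1)$ with conditional probability at most $1/2$. It follows that $\mathbb M(z(\sigma_t)>3\Lambda\ell)\le2^{-\ell}$, which is (8).

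### (iv) Summing the losses

The rule $\sigma_t$ is a candidate in the stopping problem at time $t+1$. By (5),

$$
u_{t+1}\ge\mathbb E\big[F_t(\sigma_t)\,\mathbf 1\{\sigma_t\in A_{t+1}\}\big].
$$

Paths with $\pi_t(\sigma_t)<\lambda$ account for a loss of at most $2^{-\ell}u_t$, by (8).

Any other lost path with positive payoff has a first history $x$ that is not $t$-accurate. This history is at or before $\sigma_t$, and $\pi_t(x)\ge\lambda$. None of these histories is an ancestor of another. By (7) and (3), their total contribution is at most

$$
\sum_xp(x)U_t(x)\le\frac{e^\Lambda}{\lambda}\sum_xp(x)\pi_t(x)V_t(x)\le50K^4\zeta\,e^{(3\ell+1)\Lambda}\le\frac{\varepsilon J^\circ}{3K}.
$$

Since $K2^{-\ell}\le\varepsilon/3$, we obtain

$$
u_K\ge(1-\varepsilon/3)\,e^{-1/K}J^\circ-\varepsilon J^\circ/3 .
$$

At the root, $\pi_0=\rho_k=1$, so $u_K\le B_K(x_\varnothing)\le(eC)^{1/K}J(\pi_K)$. Using $\Lambda/K\le\varepsilon/3$,

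$$
J(\pi_K)\ge e^{-\Lambda/K}(1-\varepsilon/3)J^\circ-\varepsilon J^\circ/3\ge(1-\varepsilon)J^\circ .\qquad∎
$$

## E Lower Bound for the Unmodified Loop

**Environment.** The decision histories are $x_1,\dots,x_d$ and $y_1,\dots,y_d$, with root $x_1$.

- At $x_i$, the action *stop* ends the episode and succeeds with probability $1/2$.
- At $x_i$ with $i<d$, the action *go* leads to $y_i$ or $x_{i+1}$ with equal probability. At $x_d$ it leads to $y_d$.
- At $y_i$, both actions end the episode. The action *good* always succeeds, and *bad* succeeds with probability $1/8$.

Let $g_{i,t}:=\pi_t(\text{go}\mid x_i)$ and $q_{i,t}:=\pi_t(\text{good}\mid y_i)$. Initially $g_{i,0}=1/2$ and $q_{i,0}=2^{-6b}$. The comparator always plays *go* and *good*. It has $J^\circ=1$ and is $C$-covered.

**Reduction to one action.** If $q_{d,t}\le1/8$, then $V^{\pi_t}(y_d)\le1/4$, so the failure probability at $x_d$ is at least $1/2$. The failure probability at $x_i$ is at least half that at $x_{i+1}$. Hence $J(\pi_t)\le1-2^{-d}$.

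It therefore suffices to show that $q_{d,t}\le1/8$ for all $t$. Once $q_{d,t}=0$, it remains zero.

Condition on the past and on the number of successful episodes through $y_i$. Each of these episodes plays *good* with probability $(T\pi_t)(\text{good}\mid y_i)\le8q_{i,t}$. Consequently,

$$
\mathbb E\,q_{i,t}\le8^t\,2^{-6b}. \tag{9}
$$

**Case 1: $m\le2^{2b+d}$.** The value $q_{d,t}$ is unchanged until the first round in which a successful episode visits $y_d$. In that round it becomes zero, except with probability at most $8m\,2^{-6b}<0.01$.

**Case 2: $m>2^{2b+d}$.** Set $n_t:=m\prod_ig_{i,t}$, so that $n_0>2^{2b}$. Call round $t$ *regular* if $n_t\ge2^b$ and every $g_{i,t}\le1/2$.

For each $i$, count the successful episodes that play *go* at $x_i$, and those that play *stop* there. In a regular round, each of these $2d$ binomial counts has mean at least $2^{-d-2}n_t$. For *go*, this follows by counting only the successes through $y_d$. For *stop*, it follows from $1-g_{i,t}\ge g_{i,t}$.

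We exclude three events over the rounds $0\le t\le b$.

1. Some $q_{i,t}$ exceeds $1/8$. By (9), this has probability at most $16d\,2^{-3b}$.
2. In a regular round, some count differs from its mean by more than $1/15$ of that mean. By Chebyshev's inequality, this has probability at most $(b+1)\cdot2d\cdot225\cdot2^{d+2-b}$.
3. In a round with $n_t\le2^{2b}$, some episode plays *good* at $y_d$. The conditional expected number of such episodes is at most $n_tq_{d,t}$. By (9), this has probability at most $2^{1-b}$.

For $b\ge\max\{4d,40\}$, these probabilities sum to less than $0.01$. Suppose that none of the events occurs.

For $t\le b$, backward induction gives $V^{\pi_t}(x_i)\le1/2$ and $Q^{\pi_t}(x_i,\text{go})\in[1/16,3/8]$. The exact update would multiply the odds of *go* by a factor in $[1/8,3/4]$. In a regular round, the empirical update therefore multiplies them by a factor in $[7/64,6/7]$.

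By induction, as long as $t\le b$ and $n_0,\dots,n_t>2^{2b}$, round $t$ is regular, every $g_{i,t+1}\le1/2$, and

$$
2^b\le2^{-4d}n_t\le n_{t+1}\le m\,(6/7)^{d(t+1)}.
$$

Moreover, $m\le C^{d/30}\le2^{5bd/24}\le(7/6)^{bd}$. So there is a first $t\in\{1,\dots,b\}$ with $n_t\le2^{2b}$, and that round is regular.

In that round, at least one successful episode visits $y_d$, and none plays *good*. Thus $q_{d,t+1}=0$, and all earlier values were at most $1/8$. ∎

**Tabular fitting satisfies Assumption 4.1.** Take an integer $M\ge m+d+1$. Let $\Pi_k$ contain the policies whose probability at each decision history is either that of $\pi_k$ or a fraction with denominator at most $M$. Then $N\le(M+1)^{4d}$, and tabular fitting maximizes the likelihood over $\Pi_k$.

Round both probabilities of $(T\beta_k)(\cdot\mid x)$ up to multiples of $1/(M-1)$, and renormalize. This gives $\bar\pi\in\Pi_k$ with

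$$
\frac{(T\beta_k)(\tau)}{\bar\pi(\tau)}\le\Big(1+\frac1{M-1}\Big)^{d+1},
$$

so $\eta=O(d/M)$. Both upper bounds therefore apply to this fitting rule. In particular, with mixing it solves the instance using $\tilde O(C/\varepsilon^3)$ episodes.

## F Upper Bound with Mixing

Work on the event of Lemma 4.2. All quantities below are evaluated at $\tau\in\operatorname{supp}S_{\pi^\circ}$, where $\beta_k\ge\alpha\pi^\circ/C>0$. Fix $k$ and define

$$
\nu:=T\beta_k,\qquad \xi:=(1-\sqrt{\rho_k})_+,\qquad v_k:=\frac{\alpha\pi_0}{\beta_k}\in(0,1],\qquad w:=\frac{\alpha J^\circ\nu}{\pi^\circ}.
$$

A large $v_k$ means that the learner has nearly lost $\tau$. The proof shows that the mixing step gains enough potential on such episodes to pay for their estimation error in the next round.

**(i) A pointwise inequality.** We claim that

$$
\log\frac{\beta_{k+1}}{\nu}\ge v_{k+1}-2\alpha-w-3\xi-4L\xi^2. \tag{10}
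$$

If $\xi\le1/2$, then $\log\rho_k\ge-3\xi$. The identity $(1-v_{k+1})\beta_{k+1}=(1-\alpha)\rho_k\nu$ gives

$$
\log\frac{\beta_{k+1}}{\nu}=\log(1-\alpha)+\log\rho_k-\log(1-v_{k+1})\ge-2\alpha-3\xi+v_{k+1}.
$$

If $\xi>1/2$, use $\beta_{k+1}\ge\alpha\pi^\circ/C$ instead:

$$
\log\frac{\beta_{k+1}}{\nu}\ge-L-\log w\ge-L+1-w\ge-4L\xi^2+v_{k+1}-w .
$$

This proves (10). Now $3\xi\le v_k+\tfrac94\xi^2/v_k$, while $L\ge1$ and $v_k\le1$. Therefore

$$
\log\frac{\beta_{k+1}}{\nu}\ge v_{k+1}-v_k-2\alpha-w-7L\,\frac{\xi^2}{v_k}. \tag{11}
$$

**(ii) Change of measure.** We have $\mathbb E^\circ w\le\alpha J(\nu)\le\alpha$, and

$$
\frac{S_{\pi^\circ}}{S_{\beta_k}}=\frac{\pi^\circ J(\beta_k)}{\beta_kJ^\circ}\le\frac{C\,v_k\,J(\beta_k)}{\alpha J^\circ}.
$$

Lemma 4.2 then gives $\mathbb E^\circ[\xi^2/v_k]\le C\zeta/(\alpha J^\circ)$. By the condition on $\zeta$, it follows that $7L\,\mathbb E^\circ[\xi^2/v_k]\le\varepsilon/3$.

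**(iii) Telescoping.** Combine (2) with the expectation of (11):

$$
\Gamma(\beta_{k+1})\le\Gamma(\beta_k)-\log\frac{J^\circ}{J(\beta_k)}+\mathbb E^\circ[v_k-v_{k+1}]+3\alpha+\frac\varepsilon3 .
$$

Sum over $k<K$. Using $\beta_0=\pi_0$, $v_0=\alpha$ and (1),

$$
\sum_{k=0}^K\log\frac{J^\circ}{J(\beta_k)}\le\log C+\alpha+K\Big(3\alpha+\frac\varepsilon3\Big)\le(K+1)\,\varepsilon .
$$

By the AM–GM inequality, the average of the $J(\beta_k)$ is at least $e^{-\varepsilon}J^\circ\ge(1-\varepsilon)J^\circ$. ∎

## G Limitations

(i) The finite-sample upper bounds require each round's target to be approximately realizable, and they assume an exact likelihood maximizer. Realizability of the comparator alone is not covered.

(ii) With mixing, the target $T\beta_k$ can depend on the history even in an MDP.

(iii) The finite-sample results treat a return in $[0,1]$ as an acceptance probability. They do not analyze the weighted-likelihood estimator.

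(iv) When $\varepsilon$ is much larger than $1/\log C$, the upper and lower exponents differ by an additive $O(\log\log C)$.
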